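# Pruning at a Price: Lower Bounds for Static Filtering in Positive Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Static filtering removes irrelevant inferences from Datalog programs. Hanisch and Krötzsch showed that its exact algorithm can take exponentially or doubly exponentially many steps, and they proposed a tractable but less precise variant. We prove, without complexity-theoretic assumptions, that no rewriting into safe positive Datalog can avoid this price in general. We measure the cost of a program on a database as its size times $M^w$, where $M$ is the size of its model and $w$ is the largest number of atoms joined in a rule.

We give four-rule programs whose only filter is $x\doteq\mathtt a$, and one-fact databases on which static filtering removes every inference. Every equivalent program with equality as its only built-in has exponential average cost on these databases, whatever auxiliary predicates and constants it uses. The bound is tight up to a constant factor in the exponent. When filters may be stored relations that are never negated, we obtain exponential bounds even against rewritings with arbitrary built-ins, and doubly exponential bounds if the filter arity is unbounded.

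## 1 Introduction

A rule engine may replace a program by any other that has the same outputs, and much of Datalog optimisation consists in finding replacements that derive fewer irrelevant facts. Magic sets [6] and demand transformation [20] do so with auxiliary predicates. *Static filtering*, due to Kifer and Lozinskii [14], instead moves selection conditions to earlier rules.

Hanisch and Krötzsch [12] recently extended static filtering to arbitrary filter predicates. Their algorithm needs exponentially many iterations in the worst case, and doubly exponentially many if the filter arity is unbounded. They also give a polynomial variant, which computes only conjunctive filters and may therefore prune less.

These lower bounds concern one algorithm, and the simple hard examples have compact results. The filter for the binary counter [12, Example 9] is a short formula. The filter for the permutation program [12, Example 8] is exponential in disjunctive normal form, but for distinct constants it is equivalent to $\bigwedge_j\bigvee_i x_i\doteq\mathtt a_j$. Even a filter without any short formula might be computed cheaply by auxiliary rules. Could a better optimiser always produce a small program that keeps most of the savings of static filtering?

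**Example 1.** Fix $0<\gamma<1$. For a prime $q$, let $d=\lfloor q^\gamma\rfloor$, $N=q^d$, and $U=\mathbb F_q\times\mathbb F_q$. We use a list of variables $\boldsymbol x=(x_u)_{u\in U}$ and write $\boldsymbol x^\pi=(x_{\pi(u)})_{u\in U}$ for a permutation $\pi$ of $U$. With $\alpha(i,v)=(i+1,v)$ and $\beta(i,v)=(i,v+i^{d-1})$, the program $P_q$ is

$$r(\boldsymbol x)\leftarrow e(\boldsymbol x)\tag{1}$$
$$r(\boldsymbol x^\alpha)\leftarrow r(\boldsymbol x)\tag{2}$$
$$r(\boldsymbol x^\beta)\leftarrow r(\boldsymbol x)\tag{3}$$
$$\mathit{out}\leftarrow r(\boldsymbol x)\wedge\textstyle\bigwedge_{i\in\mathbb F_q}x_{(i,0)}\doteq\mathtt a\tag{4}$$

Consider a single $e$-fact whose entries are chosen by fair coin flips to be either $\mathtt a$ or a fresh constant. With overwhelming probability, *out* does not follow, and the statically filtered program derives nothing at all.

**Table 1.** Three equivalent programs for Example 1, on a one-fact database that does not entail *out*

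| Program | Size | Atoms joined per rule | Facts derived |
|---|---|---|---|
| Original | $O(q^2)$ | $1$ | at most $qN$ |
| Statically filtered | $O(qN)$ | $1$ | $0$ |
| One wide join (Proposition 7) | $q^{O(1)}$ | $d+1$ | $q$ |

Each program in Table 1 is expensive in one column. In this work, we show that this is unavoidable. For every equivalent safe program with equality as its only built-in, the three quantities combine to an average cost of $N^{\Omega(1)}$ on the very databases where static filtering derives nothing (Section 3). The proof adapts the approximation method for monotone circuits to programs that are only known to have small models on negative inputs (Section 4).

We then turn to stored filter relations. As long as these are not negated, our bounds hold against arbitrary built-ins, and they become doubly exponential for unbounded filter arity (Section 5). Section 6 compares related results. Throughout, an exponential lower bound is one of the form $2^{n^{\Omega(1)}}$ in the size $n$ of the original program. All proofs are in the appendix.

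## 2 Preliminaries

We mostly use the terminology of [12]. Logarithms are binary.

**Rules and programs.** A *rule* has the form $H\leftarrow B\wedge F$. Here $H$ is an atom, $B$ is a possibly empty conjunction of atoms without built-in predicates, and $F$ is $\top$ or a positive boolean combination of filter atoms. Atoms may contain constants and repeated variables. All rules are *safe*, meaning that each of their variables occurs in $B$.

A filter predicate is either *built in*, with a fixed extension, or *stored*, meaning that its facts are part of the database. We consider two languages.

- In an *equality program*, the only built-in is the equality $\doteq$ between variables or constants. This includes plain Datalog.
- A *program with built-ins* may use any built-in predicates, such as $\neq$, $<$, or even undecidable relations. It may also apply total built-in functions in rule heads.

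Neither language has negation.

**Semantics.** A *database* $\mathcal D$ is a finite non-empty set of facts for EDB predicates that are not built in. We write $\mathcal M(Q,\mathcal D)$ for the least model of $Q$ and $\mathcal D$, without the facts of built-ins. Our only output predicate is the nullary *out*. Two programs are *equivalent* if they derive *out* on the same databases.

**Static filtering.** The algorithm of [12] first expresses constants, repeated variables, and function terms by filter atoms, and collects all filter atoms of a rule in $F$. It sets $\mathsf{flt}(\mathit{out})=\top$, and $\mathsf{flt}(p)=\bot$ for all other IDB predicates $p$.

For a rule $h(\boldsymbol x)\leftarrow B\wedge F$, let $F_+=\mathsf{flt}(h)(\boldsymbol x)\wedge F$. For each IDB atom $b(\boldsymbol y)$ in $B$, the strongest filter formula over $\boldsymbol y$ that follows from $F_+$ is added disjunctively to $\mathsf{flt}(b)$. This is repeated until nothing changes.

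An *admissible rewriting* replaces each $F$ by a formula $\psi$ with $F_+\models\psi$ and $\psi\wedge F_-\models F_+$, where $F_-$ is the conjunction of the computed filters of the IDB atoms in $B$. If $B$ has no IDB atom, then $\psi\equiv F_+$. Since rewritings must be independent of the data, we require entailments to hold for all extensions of the stored filters. This is an approximate entailment in the sense of [12, Definition 16].

**Cost.** The following measure combines the three columns of Table 1.

**Definition 2.** The *size* $|Q|$ of a program is its number of symbol occurrences. Its *width* $w(Q)$ is the largest number of atoms in the part $B$ of a rule, and at least $1$. Its *cost* on $\mathcal D$ is
$$\mathsf{cost}(Q,\mathcal D)=|Q|\cdot|\mathcal M(Q,\mathcal D)|^{w(Q)}.$$

Safety matters here. A variable that occurs only in $F$ would hide a search inside the filter. We require it to be bound by an atom, which then counts towards the width.

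**Normal form.** A program is *binary* if every rule body is a conjunction of at most two atoms, including filter atoms.

**Lemma 3.** *Every program $Q$ has an equivalent binary program $Q'$ in the same language, with $O(|Q|)$ rules and size $O(|Q|^2)$, such that $|\mathcal M(Q',\mathcal D)|=O(\mathsf{cost}(Q,\mathcal D))$ for all $\mathcal D$.*

## 3 Lower and Upper Bounds for Equality Filters

We now analyse Example 1. Let $\mathtt b_u$, for $u\in U$, be distinct constants that do not occur in the programs under consideration. For $G\subseteq U$, let $\theta_G$ replace $\mathtt b_u$ by $\mathtt a$ for all $u\in G$ and fix all other constants. We use the one-fact databases
$$\mathcal D_G=\{\theta_G(e(\boldsymbol{\mathtt b}))\},\qquad \boldsymbol{\mathtt b}=(\mathtt b_u)_{u\in U}.$$
For each of the $N$ polynomials $p$ of degree less than $d$ over $\mathbb F_q$, let $Y_p=\{(i,p(i))\mid i\in\mathbb F_q\}$. A set $G$ is *negative* if it contains no $Y_p$.

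**Proposition 4.**

1. *On $\mathcal D_G$, the program $P_q$ derives at most $qN$ facts for $r$. It derives out iff $G$ is not negative.*
2. *Static filtering computes $\mathsf{flt}(r)\equiv\bigvee_p\bigwedge_{u\in Y_p}x_u\doteq\mathtt a$, and there is an admissible rewriting of size $O(qN)$. If $G$ is negative, then no admissible rewriting derives any fact on $\mathcal D_G$.*
3. *At most a fraction $N2^{-q}$ of all sets $G\subseteq U$ are not negative.*

Our main result states that no other rewriting is much cheaper.

**Theorem 5.** *Let $c=(1-\gamma)/64$, and let $q$ be a sufficiently large prime. For every equality program $Q$ that is equivalent to $P_q$, the average of $\mathsf{cost}(Q,\mathcal D_G)$ over the negative sets $G$ is at least $N^c$.*

*Instead of equivalence, it suffices that $Q$ derives out on every $\mathcal D_{Y_p}$, and that the fraction of sets $G\subseteq U$ for which $Q$ does not derive out on $\mathcal D_G$ exceeds $N^{-c}$.*

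Both $P_q$ and its statically filtered version have cost $N^{1+o(1)}$ at most, so the bound is tight up to the value of $c$. The theorem does not restrict how $Q$ is found, nor its recursion, constants, or arities. In particular, it covers magic sets, demand transformation, and their combinations with static filtering, whenever they produce safe rules.

**Corollary 6.** *Let $c$ and $q$ be as in Theorem 5.*

1. *Every equality program that is equivalent to $P_q$ and has width $w$ and size at most $N^{c/2}$ has a model with at least $N^{c/(2w)}$ facts on some $\mathcal D_G$ with $G$ negative.*
2. *Let $\psi$ be a positive formula of equalities over $\boldsymbol x$ and constants, such that adding $\psi$ to rule (1) preserves equivalence. If $|\psi|\le N^c/4$, then $\psi$ rejects the input fact for at most a fraction $N^{-c}$ of the databases $\mathcal D_G$.*

The first item also applies to execution plans. A fixed plan that evaluates rule bodies by binary joins, equality selections, and projections is itself a program of width at most $2$, whose facts are the tuples of its intermediate relations.

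The second item limits improvements of the tractable variant in [12]. One might replace conjunctions by a richer class of short positive formulas. Any such formula still accepts almost every $\mathcal D_G$, whereas the exact filter rejects almost every one.

Size, width, and the number of facts can indeed be traded against each other.

**Proposition 7.** *For all $w\ge2$ and $h\ge1$ with $h(w-1)\le d$, there is an equality program equivalent to $P_q$ that has width $w$ and size $q^{d-h(w-1)+O(1)}$, and that derives $O(q^h)$ facts on every database.*

All these programs have cost at most $N^{2+o(1)}$ on every $\mathcal D_G$. Taking $h=1$ and $w=d+1$, and comparing with Theorem 5, we find that the least width that permits both polynomial size and polynomially many facts is $\Theta(d)$.

## 4 Approximating Programs with Small Models

The usual way to apply circuit lower bounds to Datalog is to ground the program. This fails here, since arities are unbounded, and since a program that is cheap on negative inputs may derive a huge number of facts on the others. We instead approximate derivations directly, using only facts that are visible on random negative inputs.

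We treat two kinds of database families, each indexed by the subsets $G$ of a finite set $U$.

- In the *equality family*, $\mathcal D_G$ and $\theta_G$ are as in Section 3, and $Q$ is an equality program.
- In a *stored family*, $\mathcal D_G=\mathcal D_\emptyset\cup\{f_u\mid u\in G\}$ for fixed facts $f_u$. Here $\theta_G$ is the identity, and $Q$ is any program with built-ins.

In this section, $Q$ is binary and $\mathcal M_G=\mathcal M(Q,\mathcal D_G)$. For a fact $t$, we write $G\models t$ if $\theta_G(t)\in\mathcal M_G$.

**Tests and sunflowers.** We compare random positive inputs $Y$ with random inputs $G$ that are usually negative.

**Definition 8.** For an integer $k\ge1$, a *$(k,\kappa)$-test* consists of two random subsets $Y$ and $G$ of $U$ such that $\Pr[K\subseteq Y]\le\kappa^{-|K|}$ whenever $|K|\le3k$. A set $K$ is *small* if $|K|\le3k$ and $\Pr[K\subseteq Y]>0$.

An *$\varepsilon$-sunflower* is a family $\mathcal S$ of at least two sets whose *core* $K=\bigcap\mathcal S$ satisfies
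$$\Pr[\exists S\in\mathcal S: S\setminus K\subseteq G]\ge1-\varepsilon.$$
A number $\lambda\ge1$ is a *sunflower bound for $\varepsilon$* if, for $1\le j\le3k$, every family of more than $\lambda^j$ small sets of size $j$ contains an $\varepsilon$-sunflower.

We use two known sunflower lemmas. For the second, colour the vertices of the complete bipartite graph $K_{n,n}$ with $0$ and $1$, uniformly among the colourings with an odd number of $1$s. The *odd cut graph* consists of the edges whose endpoints have the same colour. It never has a perfect matching.

**Lemma 9** ([4, 16] and [8, Lemmas 1 and 2]). *There is a constant $c_0$ such that the following hold for all $j\ge1$ and $0<\varepsilon\le1/2$.*

1. *If $G$ is a uniformly random subset of $U$, then every family of at least $(c_0\log(j/\varepsilon))^j$ sets of size $j$ contains an $\varepsilon$-sunflower.*
2. *If $G$ is the odd cut graph, then every family of at least $(c_0\,j\log^2(j/\varepsilon))^j$ matchings with $j$ edges contains an $\varepsilon$-sunflower.*

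**Covers.** The following sets of facts take the place of the gates of a circuit.

**Definition 10.** A pair $(t,K)$ of a fact and a small set is *$\delta$-reliable* if $\Pr[K\subseteq G\text{ and }G\not\models t]\le\delta$. A *$\delta$-cover* is a finite set $R$ of facts with $\mathit{out}\in R$ such that, for every $\delta$-reliable pair $(t,K)$, some $t'\in R$ satisfies $\theta_K(t')=\theta_K(t)$.

**Lemma 11.** *Consider a $(k,\kappa)$-test and a binary program $Q$ with $m$ rules such that $\Pr[Y\models\mathit{out}]=1$ and $\Pr[G\not\models\mathit{out}]>\delta>0$. Let $R$ be a $\delta$-cover, and let $\lambda\le\kappa/4$ be a sunflower bound for*
$$\varepsilon=\frac{\delta}{|R|\,(|U|+1)^{3k}}.$$
*Then $3m|R|^2\ge(\kappa/\lambda)^k$.*

It remains to show that small models yield small covers. For stored families, this is a counting argument.

**Lemma 12.** *Consider a stored family and a $(k,\kappa)$-test with $\Pr[K\subseteq G]\ge2^{-3k}$ for all small $K$. If $\Pr[|\mathcal M_G|>E]\le\delta\le2^{-3k-2}$, then there is a $\delta$-cover of size at most $2^{3k+1}E+1$.*

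The equality family is harder, because $\theta_G$ merges constants. One fact of $\mathcal M_G$ can stand for exponentially many facts $t$, and enlarging $G$ can make the model smaller. We show that a suitable $t$ can nevertheless be guessed from its image, by predicting each erased constant $\mathtt b_u$ from the neighbouring model $\mathcal M_{G\setminus\{u\}}$.

**Lemma 13.** *Consider the equality family and a $(k,\kappa)$-test in which $G$ is uniformly random. If $E\ge2$ and*
$$\Pr[|\mathcal M_G|>E]\le\delta\le\frac{2^{-3k}}{8(|U|+1)},$$
*then there is a $\delta$-cover of size $O\big(64^kE^3(|Q|+|U|)^2\big)$.*

The dependence on $k$ is essential. Choosing representatives separately for each $K$ would cost a factor of about $|U|^{3k}$, and Lemma 11 would then give no bound. Theorem 5 follows by combining Lemmas 11 and 13.

## 5 Incorporating Stored Filters and Built-ins

Practical systems offer more built-ins than equality. They can also use EDB relations as filters, as the implementation in [12] does. With such filters, no choice of built-ins avoids the blow-up. In both examples below, $U$ is the edge set of $K_{n,n}$.

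**Example 14.** We take the permutation program of Kifer and Lozinskii and replace its equalities by stored unary filters $s_1,\dots,s_n$. Using two generators for the permutations, we get a program $S_n$ of size $O(n)$:

$$\begin{aligned}
r(x_1,\dots,x_n)&\leftarrow e(x_1,\dots,x_n)\\
r(x_2,x_1,x_3,\dots,x_n)&\leftarrow r(x_1,\dots,x_n)\\
r(x_2,\dots,x_n,x_1)&\leftarrow r(x_1,\dots,x_n)\\
\mathit{out}&\leftarrow r(x_1,\dots,x_n)\wedge s_1(x_1)\wedge\dots\wedge s_n(x_n)
\end{aligned}$$

The databases are $\mathcal D_G=\{e(1,\dots,n)\}\cup\{s_i(j)\mid(i,j)\in G\}$.

For filters of larger arity, we borrow the idea of [12, Proposition 12] to carry the constants $0$ and $1$ in two extra arguments. Filter formulas can then address exponentially many bits.

**Example 15.** Let $n=2^\ell$, and let the constants be the natural numbers. We read $\boldsymbol z\in\{0,1\}^{2\ell}$ both as an edge of $K_{n,n}$ and as a bit position. Let $\mathit{edges}(x)$ be the set of those $\boldsymbol z$ at which the number $x$ has a $1$. We use four built-ins:

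- $\mathit{perfect}(x)$ holds if $\mathit{edges}(x)$ is a perfect matching;
- $\mathit{absent}(\boldsymbol z,x)$ holds if $\boldsymbol z\in\{0,1\}^{2\ell}\setminus\mathit{edges}(x)$;
- $\mathit{next}(x)=(x+1)\bmod 2^{n^2}$;
- $\mathit{clear}(x,\boldsymbol z)$ is $x$ with bit $\boldsymbol z$ set to $0$, or just $x$ if $\boldsymbol z\notin\{0,1\}^{2\ell}$.

With a stored filter $s$ of arity $2\ell$, the program $T_\ell$ of size $O(\ell)$ is

$$\begin{aligned}
g(0,y,y')&\leftarrow e(y,y')\\
g(\mathit{next}(x),y,y')&\leftarrow g(x,y,y')\\
r(x,y,y')&\leftarrow g(x,y,y')\wedge\mathit{perfect}(x)\\
r(\mathit{clear}(x,\boldsymbol z),y,y')&\leftarrow r(x,y,y')\wedge s(\boldsymbol z)\\
\mathit{out}&\leftarrow r(x,y,y')\wedge x\doteq0\wedge y\doteq0\wedge y'\doteq1
\end{aligned}$$

Static filtering uses the filters that occur in these rules, together with *absent*. The databases are $\mathcal D_G=\{e(0,1)\}\cup\{s(\boldsymbol z)\mid\boldsymbol z\in G\}$, which have at most $4^\ell+1$ facts.

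**Theorem 16.** *Let $P$ be $S_n$, or $T_\ell$ with $n=2^\ell$. If $G$ has no perfect matching, then no admissible rewriting of $P$ derives any fact on $\mathcal D_G$. Yet for every program $Q$ with built-ins that is equivalent to $P$, there is such a $G$ with*
$$\mathsf{cost}(Q,\mathcal D_G)\ge2^{\Omega\left((n/\log^2n)^{1/3}\right)}.$$
*For $T_\ell$, this is $2^{2^{\Omega(\ell)}}$.*

The doubly exponential behaviour found in [12] is therefore not specific to its algorithm or to its representation of filters.

Our restrictions on negative information have a reason. Theorem 16 fails without them, and extending Theorem 5 to $\neq$ would separate complexity classes.

**Proposition 17.** *If the complements of the stored filters are available as filters, then $S_n$ has an equivalent program of polynomial cost. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then $P_q$ has an equivalent program of polynomial cost with the built-ins $\doteq$ and $\neq$.*

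Complemented filters can thus give an exponential gain even when neither the program nor its computed filters mention them.

## 6 Related Work

**Comparison with bounds for static filtering.** Kifer and Lozinskii [14] obtain exponential filters in disjunctive normal form. Hanisch and Krötzsch [12] bound the number of iterations of their algorithm. They also argue informally that magic sets and demand transformation do not reproduce the benefits of static filtering. Corollary 6 proves a form of this for all small equality programs of bounded width.

**Comparison with lower bounds for query rewriting.** Afrati, Cosmadakis, and Yannakakis [1] use monotone circuit lower bounds to limit the expressivity of Datalog. Such bounds have also been applied to the size of non-recursive rewritings of ontological queries [15] and to groundings over semirings [21]. These arguments turn the whole program into a circuit.

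For a stored family, the same approach shows that the cost is large on the *largest* database $\mathcal D_U$. In our examples, however, static filtering saves nothing there. We are not aware of earlier bounds that hold on the inputs that are pruned, or that deal with merged constants as in Lemma 13. The use of constants to guess a witness in Proposition 7 is in the spirit of Gottlob and Schwentick [11].

**Comparison with circuit complexity.** The filter of $P_q$ is Andreev's polynomial function [5], whose monotone complexity was studied further by Alon and Boppana [2]. Lemma 11 adapts Razborov's approximation method [18] in its form with robust sunflowers [19, 9, 8], for which [7] gives a general criterion. Our addition is to replace the gates by a cover that is obtained from small models alone.

We do not improve any circuit lower bound. For perfect matching, Rao [17] has raised the circuit bound of [8] to $2^{\Omega(\sqrt n)}$, and we have not tried to optimise the exponent in Theorem 16. Counting derived facts resembles energy complexity [10], but that measure takes a maximum over all inputs, which a monotone circuit attains on the all-ones input.

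**Comparison with disambiguation.** A cover for the equality family is a disambiguation of a partial concept class in the sense of Alon et al. [3]. Their general bound is quasi-polynomial, whereas Lemma 13 uses the smallness of $K$ to stay polynomial in $E$. Its symmetry step follows the leave-one-out idea of Haussler, Littlestone, and Warmuth [13].

## 7 Conclusions

In the positive languages that we have considered, the worst-case price of static filtering can be moved between program size, join width, and derived facts, but it cannot be removed. An optimiser that produces small programs with narrow joins must sometimes derive exponentially many facts where exact static filtering derives none. Some loss of precision in tractable static filtering is therefore necessary.

Our results concern rewritings and fixed plans, and they do not cover engines that adapt their plans to the data. The best constant in Theorem 5 remains open, as does the question whether its bound holds on almost every negative input rather than on average. Proposition 17 also suggests looking for optimisers that introduce negation into programs that have none.

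## References

1. F. Afrati, S. Cosmadakis, M. Yannakakis. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51(2), 1995.
2. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7(1), 1987.
3. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021. arXiv:2107.08444.
4. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194(3), 2021.
5. A. Andreev. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Dokl.* 31, 1985.
6. F. Bancilhon, D. Maier, Y. Sagiv, J. Ullman. Magic sets and other strange ways to implement logic programs. PODS 1986.
7. B. Cavalar, T. Borém Fabris, P. Mukhopadhyay, S. Srinivasan, A. Yehudayoff. Negations are powerful even in small depth. arXiv:2512.19515, 2025.
8. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
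9. B. Cavalar, M. Kumar, B. Rossman. Monotone circuit lower bounds from robust sunflowers. LATIN 2020.
10. K. Dinesh, S. Otiv, J. Sarma. New bounds for energy complexity of Boolean functions. arXiv:1808.07199, 2018.
11. G. Gottlob, T. Schwentick. Rewriting ontological queries into small nonrecursive Datalog programs. KR 2012. arXiv:1106.3767.
12. P. Hanisch, M. Krötzsch. Rule rewriting revisited: A fresh look at static filtering for Datalog and ASP. ICDT 2026. arXiv:2601.05108.
13. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.* 115(2), 1994.
14. M. Kifer, E. Lozinskii. On compile-time query optimization in deductive databases by means of static filtering. *ACM Trans. Database Syst.* 15(3), 1990.
15. S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Exponential lower bounds and separation for query rewriting. ICALP 2012. arXiv:1202.4193.
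16. A. Rao. Coding for sunflowers. *Discrete Analysis* 2020:2.
17. A. Rao. Monotone circuit lower bounds from spread matchings. ECCC TR26-129, 2026.
18. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281(4), 1985.
19. B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM J. Comput.* 43(1), 2014.
20. K. T. Tekle, Y. A. Liu. Precise complexity analysis for efficient Datalog queries. PPDP 2010.
21. H. Zhao, S. Deep, P. Koutris, S. Roy, V. Tannen. Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436, 2024.

## A Proofs for Section 2

**Proof of Lemma 3.** Consider a rule $H\leftarrow A_1\wedge\dots\wedge A_v\wedge F$. Let $\boldsymbol y_i$ list the variables of $A_1,\dots,A_i$. By safety, $\boldsymbol y=\boldsymbol y_v$ lists all variables of the rule. Using fresh predicates, we replace the rule by the fact $\mathit{aux}_0$ and the rules
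$$\mathit{aux}_i(\boldsymbol y_i)\leftarrow\mathit{aux}_{i-1}(\boldsymbol y_{i-1})\wedge A_i\quad(1\le i\le v),\qquad H\leftarrow\mathit{aux}_F(\boldsymbol y).$$
For each subformula $\varphi$ of $F$, we add rules with head $\mathit{aux}_\varphi(\boldsymbol y)$.

- If $\varphi$ is an atom or $\top$, the body is $\mathit{aux}_v(\boldsymbol y)\wedge\varphi$.
- If $\varphi=\chi\wedge\chi'$, the body is $\mathit{aux}_\chi(\boldsymbol y)\wedge\mathit{aux}_{\chi'}(\boldsymbol y)$.
- If $\varphi=\chi\vee\chi'$, there are two rules, with bodies $\mathit{aux}_\chi(\boldsymbol y)$ and $\mathit{aux}_{\chi'}(\boldsymbol y)$.

The facts for the original predicates do not change. There are $O(|Q|)$ new rules, each of size $O(|Q|)$. A fact for a fresh predicate is determined by at most $w(Q)$ facts of $\mathcal M(Q,\mathcal D)$. Hence each of the $O(|Q|)$ fresh predicates has at most $|\mathcal M(Q,\mathcal D)|^{w(Q)}$ facts. ∎

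## B Proofs for Section 3

**Proof of Proposition 4.** The permutations $(i,v)\mapsto(i+h,v+p(i))$ with $h\in\mathbb F_q$ and $\deg p<d$ form a group $\Gamma$ of order $qN$ that contains $\alpha$ and $\beta$. Conjugating $\beta$ by powers of $\alpha$ gives all maps $(i,v)\mapsto(i,v+(i+h)^{d-1})$, and composing such maps adds their polynomials. The iterated differences of $i^{d-1}$ have degrees $d-1,\dots,0$, because $d<q$. As $q$ is prime, their sums yield all polynomials of degree less than $d$. Hence $\alpha$ and $\beta$ generate $\Gamma$. The orbit of $Y_0=\{(i,0)\mid i\in\mathbb F_q\}$ under $\Gamma$ consists of the sets $Y_p$.

(1) From $e(\boldsymbol c)$, the program derives exactly the $r$-facts $r(\boldsymbol c^\pi)$ with $\pi\in\Gamma$. Rule (4) applies to $r(\boldsymbol c^\pi)$ iff $c_u=\mathtt a$ for all $u\in\pi(Y_0)$.

(2) Let $\Phi_Y=\bigwedge_{u\in Y}x_u\doteq\mathtt a$. Rule (4) contributes the disjunct $\Phi_{Y_0}$ to $\mathsf{flt}(r)$. From a disjunct $\Phi_Y$, rules (2) and (3) produce $\Phi_{\alpha(Y)}$ and $\Phi_{\beta(Y)}$. The fixed point is therefore $\Phi=\bigvee_p\Phi_{Y_p}$.

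Since $\Phi$ is invariant under $\Gamma$, it is admissible to add $\Phi$ to rule (1) and keep the other rules. Every admissible rewriting equips rule (1) with a formula equivalent to $\Phi$. For negative $G$, this rule does not apply, and so no other rule does.

(3) Each $Y_p$ is contained in a fraction $2^{-q}$ of all sets. ∎

**Proof of Theorem 5.** By Proposition 4, equivalence implies the weaker assumption for large $q$, so we use the latter. Suppose that the average cost over the negative sets is less than $N^c$. Then $|Q|<N^c$. Lemma 3 gives a binary program $Q'$ with $m=O(N^c)$ rules and size $O(N^{2c})$, whose models satisfy $|\mathcal M_G|\le C\cdot\mathsf{cost}(Q,\mathcal D_G)$ for a constant $C\ge1$.

Let $k=\lfloor d/3\rfloor$. Let $G$ be uniformly random, and let $Y=Y_p$ for a uniformly random $p$. Any $d$ values of $p$ are independent and uniform, so this is a $(k,q)$-test. Note that $\log N=o(q)$, and that every quantity of the form $2^{O(d)}q^{O(1)}$ is at most $N^{o(1)}$.

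Set $\delta=N^{-c}$ and $E=2CN^{2c}$. By Markov's inequality and Proposition 4(3),
$$\Pr[|\mathcal M_G|>E]\le\delta/2+N2^{-q}\le\delta.$$
We also have $\delta\le2^{-3k}/(8(q^2+1))$ for large $q$. Lemma 13 thus yields a $\delta$-cover $R$ for $Q'$ with $|R|\le N^{6c+4c+o(1)}$. Consequently,
$$3m|R|^2\le N^{21c+o(1)}.$$

The number $\varepsilon$ in Lemma 11 satisfies $1/\varepsilon\le N^{O(1)}$. By Lemma 9(1), there is a sunflower bound $\lambda=O(\log N)\le q^{\gamma+o(1)}$, which is at most $q/4$ for large $q$. Lemma 11 now gives
$$3m|R|^2\ge(q/\lambda)^k\ge N^{(1-\gamma)/3-o(1)}.$$
This is a contradiction for large $q$, since $21c<(1-\gamma)/3$. ∎

**Proof of Corollary 6.** For (1), some negative $G$ attains at least the average cost.

For (2), let $Q$ consist of the rule $\mathit{out}\leftarrow e(\boldsymbol x)\wedge\psi$. Since adding $\psi$ to rule (1) preserves equivalence, $Q$ derives *out* on every $\mathcal D_{Y_p}$. Its cost on any $\mathcal D_G$ is at most $2(|\psi|+O(q^2))<N^c$. The remaining assumption of Theorem 5 must therefore fail. ∎

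**Proof of Proposition 7.** We use the elements of $\mathbb F_q$ as constants. The facts $t_1(v)$ for $v\in\mathbb F_q$ and the rules $t_{j+1}(\boldsymbol y,y')\leftarrow t_j(\boldsymbol y)\wedge t_1(y')$ for $1\le j<h$ derive at most $2q^h$ facts, and $t_h$ contains all of $\mathbb F_q^h$.

Let $d'=h(w-1)$, and split the variables $\boldsymbol z=z_0,\dots,z_{d'-1}$ into lists $\boldsymbol z_1,\dots,\boldsymbol z_{w-1}$ of length $h$. For $i,v\in\mathbb F_q$, the condition $\sum_jz_ji^j=v$ has a boolean formula of size $q^{O(1)}$ over the atoms $z_j\doteq v'$. Indeed, each bit of $z_ji^j\bmod q$ is a disjunction of such atoms, and iterated addition of integers has formulas of polynomial size by carry-save addition. The resulting sum has only $O(\log q)$ bits, so its residue can be tested by a disjunctive normal form.

We push negations to the atoms and replace each negated atom $z_j\doteq v'$ by $\bigvee_{v''\ne v'}z_j\doteq v''$. This gives a positive formula $\chi_{i,v}(\boldsymbol z)$. The final rule is
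$$\mathit{out}\leftarrow e(\boldsymbol x)\wedge\bigwedge_{j=1}^{w-1}t_h(\boldsymbol z_j)\wedge\bigvee_{p'}\bigwedge_i\bigvee_v\big(x_{(i,v)}\doteq\mathtt a\wedge\chi_{i,\,v-p'(i)}(\boldsymbol z)\big),$$
where $p'$ ranges over the $q^{d-d'}$ polynomials of degree less than $d$ whose lowest $d'$ coefficients are zero. This rule applies iff some $e$-fact has $\mathtt a$ in all positions of some $Y_p$, which is exactly when $P_q$ derives *out*. ∎

## C Proofs for Section 4

**Proof of Lemma 11.** Suppose that $3m|R|^2<(\kappa/\lambda)^k$.

*Step 1: rule instances.* An *instance* consists of a rule of $Q$, with head $H$ and non-built-in body atoms $A_1,\dots,A_v$, together with facts $t_1,\dots,t_v\in R$. Since $v\le2$, there are at most $m|R|^2$ instances. A set $G$ *enables* the instance if some substitution $\sigma$ satisfies the built-in atoms of the rule and has $A_i\sigma=\theta_G(t_i)$ for all $i$. By safety, $\sigma$ is then unique.

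For every instance that is enabled by some set, we claim that there are a set $J\subseteq U$, its *requirement*, and a fact $t$, its *conclusion*, such that

$$G\text{ enables the instance iff }J\subseteq G,\text{ and in that case }H\sigma=\theta_G(t).\tag{5}$$

For a stored family, being enabled does not depend on $G$, and we take $J=\emptyset$ and $t=H\sigma$.

For the equality family, let $\tau$ map each variable to the constant of $t_1,\dots,t_v$ at its first occurrence in $A_1,\dots,A_v$. The only candidate for $\sigma$ is $\theta_G\circ\tau$. Since $\theta_G$ fixes the constants of $Q$, being enabled is a conjunction of equations $\theta_G(\mathtt c)=\theta_G(\mathtt c')$ with constants $\mathtt c,\mathtt c'$ that do not depend on $G$. Each equation holds always, or never, or exactly when $G$ contains the one or two elements $u$ with $\mathtt b_u\in\{\mathtt c,\mathtt c'\}$. Let $J$ collect the elements from equations of the last kind, and let $t=H\tau$. This proves (5).

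*Step 2: exceptional inputs.* We build a family $\mathcal X$ of subsets of $U$, starting from the empty family. As long as there are $t\in R$ and a small $K$ for which
$$\{G\subseteq U\mid K\subseteq G,\ G\not\models t\}\setminus\mathcal X$$
is non-empty and has probability at most $\varepsilon$, we add its members to $\mathcal X$. Each pair $(t,K)$ is used at most once, so in the end
$$\Pr[G\in\mathcal X]\le|R|(|U|+1)^{3k}\varepsilon=\delta.$$

A small set $K$ *forces* a fact $t$, not necessarily in $R$, if $G\models t$ for all $G\supseteq K$ outside $\mathcal X$. In this case, $(t,K)$ is $\delta$-reliable.

Each $t\in R$ has at most $\lambda^j$ inclusion-minimal forcing sets of size $j\ge1$. Otherwise these sets contain an $\varepsilon$-sunflower. Its core $K$ is small and is a proper subset of its members. If $G\supseteq K$ lies outside $\mathcal X$ and $G\not\models t$, then $G$ contains no member of the sunflower. Such sets $G$ therefore have total probability at most $\varepsilon$. As the construction of $\mathcal X$ has stopped, there are none. So $K$ forces $t$, which contradicts minimality.

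*Step 3: choosing a positive input.* Consider the following events.

- (a) $Y$ contains a minimal forcing set of size greater than $k$ for some $t\in R$.
- (b) $Y$ contains a requirement of size greater than $k$.
- (c) $Y$ contains a non-empty minimal forcing set for *out*.

Since $\lambda/\kappa\le1/4$, their probabilities are at most
$$|R|\sum_{j>k}(\lambda/\kappa)^j\le|R|(\lambda/\kappa)^k,\qquad m|R|^2\kappa^{-k-1},\qquad\sum_{j\ge1}(\lambda/\kappa)^j\le\tfrac13,$$
respectively. For (b), we apply the test condition to $k+1$ elements of each requirement. The sum is at most $2m|R|^2(\lambda/\kappa)^k+1/3<1$. We can thus fix a possible value $Y$ for which none of the events occurs.

We record the following property of $Y$.

(∗) If a small $K\subseteq Y$ forces a fact $t$, then there is $t'\in R$ with $\theta_Y(t')=\theta_Y(t)$ that is forced by a subset of $Y$ of size at most $k$.

Indeed, $(t,K)$ is $\delta$-reliable, so some $t'\in R$ has $\theta_K(t')=\theta_K(t)$. Then $\theta_G(t')=\theta_G(t)$ for all $G\supseteq K$, and hence $K$ forces $t'$. A minimal forcing set for $t'$ inside $K$ has size at most $k$, because (a) does not occur.

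*Step 4: following the derivation.* We show by induction on derivations that every $f\in\mathcal M_Y$ equals $\theta_Y(t)$ for some $t\in R$ that is forced by a subset of $Y$ of size at most $k$.

For database facts, this follows from (∗). In the equality family, $\emptyset$ forces $e(\boldsymbol{\mathtt b})$. In a stored family, $\emptyset$ forces the facts of $\mathcal D_\emptyset$, and $\{u\}$ forces $f_u$ for each $u\in Y$.

Now let $f$ be derived by a rule from facts $f_1,\dots,f_v$ with $v\le2$. By induction, $f_i=\theta_Y(t_i)$ for some $t_i\in R$ that is forced by a set $K_i\subseteq Y$ with $|K_i|\le k$. The set $Y$ enables the corresponding instance. Its requirement $J$ and conclusion $t$ therefore satisfy $J\subseteq Y$ and $f=\theta_Y(t)$. Since (b) does not occur, $|J|\le k$. Hence $K=J\cup K_1\cup\dots\cup K_v$ is small.

For every $G\supseteq K$ outside $\mathcal X$, all facts $\theta_G(t_i)$ are in $\mathcal M_G$, and (5) gives $\theta_G(t)\in\mathcal M_G$. So $K$ forces $t$, and (∗) completes the induction.

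Finally, $\mathit{out}\in\mathcal M_Y$, so a subset of $Y$ forces *out*. Since (c) does not occur, $\emptyset$ forces *out*. Hence $\Pr[G\not\models\mathit{out}]\le\Pr[G\in\mathcal X]\le\delta$, a contradiction. ∎

**Proof of Lemma 12.** Let $R$ contain *out* and all facts $t$ with
$$\Pr[t\in\mathcal M_G\text{ and }|\mathcal M_G|\le E]\ge2^{-3k-1}.$$
Summed over all facts, these probabilities are at most $E$, so $|R|\le2^{3k+1}E+1$. If $(t,K)$ is $\delta$-reliable, then the probability for $t$ is at least $2^{-3k}-2\delta\ge2^{-3k-1}$, so $t\in R$. ∎

**Proof of Lemma 13.** The *skeleton* of a fact $t$ is $\theta_U(t)$. Its *label* $t[u]$ at $u\in U$ is the set of argument positions that contain $\mathtt b_u$. We have $\theta_G(t)=\theta_G(t')$ iff $t$ and $t'$ have the same skeleton and the same labels outside $G$. By safety, $\mathcal M_G$ is finite, and its facts contain no $\mathtt b_u$ with $u\in G$.

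*Predicting one label.* Fix a linear order on $U$. For a fact $t$, a set $G$, and $u\notin G$, consider those $f\in\mathcal M_G$ that agree with $t$ on the skeleton and on the labels at all $v<u$ with $v\notin G$. Let $\mu^t_{G,u}$ be the distribution of $f[u]$ for a uniformly random such $f$. If there is no such $f$, let $\mu^t_{G,u}$ be concentrated on $\emptyset$.

This distribution depends on $t$ only through $\theta_{G\cup\{u\}}(t)$. If $G\models t$, then the chain rule for conditional probabilities gives

$$\prod_{u\notin G}\mu^t_{G,u}(t[u])\ge\frac1{|\mathcal M_G|}.\tag{6}$$

*Sampling a fact.* We generate a random fact $t'$ as follows.

1. Choose $G\subseteq U$ uniformly, and then $f\in\mathcal M_G$ uniformly.
2. For $u\notin G$, set $L_u=f[u]$. For $u\in G$, draw $L_u$ from $\mu^f_{G\setminus\{u\},u}$, independently for each $u$.
3. While there are $u\ne v$ with $L_u\cap L_v\ne\emptyset$, pick one of the two sets by a fair coin and reset it to $\emptyset$.
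4. Obtain $t'$ from the skeleton of $f$ by writing $\mathtt b_u$ into the positions $L_u$, for every $u$.

The skeleton of $f$ has $\mathtt a$ in all positions of all sets $L_u$. Hence $t'$ has the same skeleton as $f$, and $t'[u]=L_u$.

Fix a $\delta$-reliable pair $(t,K)$. We claim that

$$\Pr[\theta_K(t')=\theta_K(t)]\ge\frac1{4\cdot64^kE^3}.\tag{7}$$

*Good choices of $G$.* The event $K\subseteq G$ has probability at least $2^{-3k}$, and we condition on it. Call $G\supseteq K$ *typical* if $G\models t$ and $|\mathcal M_G|\le E$. The conditional probability that $G$ is not typical is at most
$$2\delta\cdot2^{3k}\le\frac1{4(|U|+1)}.$$
For each $u\notin K$, the same bound holds for the event that $u\in G$ and $G\setminus\{u\}$ is not typical, because removing $u$ is injective on the sets that contain it. With conditional probability at least $3/4$, therefore, $G$ and all sets $G\setminus\{u\}$ with $u\in G\setminus K$ are typical.

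For $G\supseteq K$ and $u\notin G$, let $\mathit{loss}(G,u)=-\log\mu^t_{G,u}(t[u])$ if $G$ is typical, and $\mathit{loss}(G,u)=0$ otherwise. These numbers are non-negative, and $\sum_{u\notin G}\mathit{loss}(G,u)\le\log E$ by (6). Define
$$Z(G)=\sum_{u\in G\setminus K}\mathit{loss}(G\setminus\{u\},u).$$
Substituting $G'=G\setminus\{u\}$, we obtain
$$\sum_{G\supseteq K}Z(G)=\sum_{G'\supseteq K}\ \sum_{u\notin G'}\mathit{loss}(G',u).$$
The conditional expectation of $Z$ is thus at most $\log E$. By Markov's inequality, $Z(G)\le2\log E$ with conditional probability at least $1/2$.

Call $G\supseteq K$ *good* if $Z(G)\le2\log E$, and $G$ and all $G\setminus\{u\}$ with $u\in G\setminus K$ are typical. We have shown that step 1 chooses a good set with probability at least $2^{-3k}/4$.

*Recovering $t$ from a good $G$.* Since $G$ is typical, step 1 chooses $f=\theta_G(t)$ with probability at least $1/E$. In this case, $\mu^f_{G\setminus\{u\},u}=\mu^t_{G\setminus\{u\},u}$ for all $u\in G$. Step 2 then yields $L_u=t[u]$ for all $u\notin K$ with probability $2^{-Z(G)}\ge E^{-2}$.

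The labels of $t$ are pairwise disjoint, so every conflict in step 3 then involves an element of $K$. Each set is reset at most once. With probability at least $2^{-|K|}\ge2^{-3k}$, only sets $L_u$ with $u\in K$ are reset, and then $\theta_K(t')=\theta_K(t)$. Multiplying the four probabilities gives (7).

*Building the cover.* If $(t,K)$ is $\delta$-reliable, then $G\models t$ for some $G$, because $\delta<2^{-3k}$. So $t$ uses only $e$ or predicates of $Q$, and only $\mathtt a$, the $\mathtt b_u$, or constants of $Q$. Its arity is at most $|Q|+|U|$. The number of reliable pairs is therefore $2^{O((|Q|+|U|)^2)}$.

By (7) and a union bound, $O(64^kE^3(|Q|+|U|)^2)$ independent samples contain a suitable $t'$ for every reliable pair with positive probability. Adding *out* gives a $\delta$-cover. ∎

## D Proofs for Section 5

**Proof of Theorem 16.** Both programs derive *out* on $\mathcal D_G$ iff $G$ has a perfect matching. The program $S_n$ tries all permutations. The program $T_\ell$ enumerates all edge sets, keeps the perfect matchings, and can reduce one of them to $0$ iff all its edges are in $G$.

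*Static filtering.* For $S_n$, the argument of Proposition 4 gives
$$\mathsf{flt}(r)\equiv\bigvee_\pi\bigwedge_is_i(x_{\pi(i)}),$$
where $\pi$ ranges over all permutations. On the input tuple, this formula states that $G$ has a perfect matching.

For $T_\ell$, we write edges as lists over $\{y,y'\}$ instead of $\{0,1\}$ and define
$$\begin{aligned}
\Phi_r&=y\doteq0\wedge y'\doteq1\wedge\textstyle\bigwedge_{\boldsymbol z}\big(\mathit{absent}(\boldsymbol z,x)\vee s(\boldsymbol z)\big),\\
\Phi_g&=y\doteq0\wedge y'\doteq1\wedge\textstyle\bigvee_Y\bigwedge_{\boldsymbol z\in Y}s(\boldsymbol z),
\end{aligned}$$
where $\boldsymbol z$ ranges over edges and $Y$ over perfect matchings. Apart from fixing $y$ and $y'$, the formula $\Phi_r$ states that $\mathit{edges}(x)\subseteq s$, and $\Phi_g$ states that $s$ contains a perfect matching.

The entailments $\mathsf{flt}(r)\models\Phi_r$ and $\mathsf{flt}(g)\models\Phi_g$ hold initially. Each update preserves them, for every extension of $s$:

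- For the fifth rule, $\mathit{edges}(0)=\emptyset$.
- For the fourth rule, $\mathit{edges}(\mathit{clear}(x,\boldsymbol z))\subseteq s$ and $s(\boldsymbol z)$ imply $\mathit{edges}(x)\subseteq s$.
- For the third rule, $\Phi_r\wedge\mathit{perfect}(x)\models\Phi_g$.
- For the second rule, $\Phi_g$ does not depend on $x$.

In both programs, every admissible filter for the first rule entails the computed filter of its head. If $G$ has no perfect matching, this rule does not apply, and nothing is derived.

*The lower bound.* Both database families are stored families. Let $k=\lfloor\eta(n/\log^2n)^{1/3}\rfloor$ for a small constant $\eta>0$, and let $n$ be large. Suppose that $\mathsf{cost}(Q,\mathcal D_G)\le2^k$ for all $G$ without a perfect matching. By Lemma 3, we may pass to a binary program with $m=O(2^k)$ rules whose models on these databases have at most $E=O(2^k)$ facts.

Let $G$ be the odd cut graph, and let $Y$ be a uniformly random perfect matching. A set of $j\le n$ edges lies in $Y$ with probability at most
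$$\frac{(n-j)!}{n!}\le(n!)^{-j/n}\le(3/n)^j.$$
So we have a $(k,n/3)$-test, whose small sets are the matchings with at most $3k<n$ edges. The colours of any proper subset of the vertices are independent and uniform. Hence $\Pr[K\subseteq G]=2^{-|K|}$ for all small $K$.

Set $\delta=2^{-3k-2}$. Since $G$ never has a perfect matching, $\Pr[|\mathcal M_G|>E]=0$ and $\Pr[G\not\models\mathit{out}]=1$. Lemma 12 gives a $\delta$-cover with $|R|=O(2^{4k})$, so $3m|R|^2=O(2^{9k})$.

The number $\varepsilon$ in Lemma 11 satisfies $\log(3k/\varepsilon)=O(k\log n)$. By Lemma 9(2), there is a sunflower bound $\lambda=O(k^3\log^2n)=O(\eta^3n)$, where the hidden constant does not depend on $\eta$. We choose $\eta$ so that $\lambda\le2^{-10}\cdot n/3$. Lemma 11 then gives $3m|R|^2\ge2^{10k}$, a contradiction for large $n$. ∎

**Proof of Proposition 17.** Each of the two programs derives *out* iff some $e$-fact satisfies $\mathsf{flt}(r)$. For $S_n$, this is a perfect matching test on the atoms $s_i(x_j)$, which has boolean circuits of polynomial size. For $P_q$, it is a property of the atoms $x_u\doteq\mathtt a$ that is in NP given $q$ and $d$, so it has such circuits if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

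We may assume that gates have two inputs and that negations occur only at the circuit inputs. For each gate or input literal $g$, we introduce a predicate $g(\boldsymbol x)$. A literal $L$ yields the rule $g(\boldsymbol x)\leftarrow e(\boldsymbol x)\wedge L$, using a complemented filter if $L$ is negative. A conjunction yields one rule with two body atoms, and a disjunction yields two rules with one body atom each. A final rule derives *out* from the output gate.

This program has polynomial size and width $2$, and it derives polynomially many facts per $e$-fact. Its cost is thus polynomial in the sizes of the original program and the database. ∎
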